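\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,hyperref}
\usepackage[noend]{algpseudocode}

\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\tilde{\mathcal{O}}\left(#1\right)}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gibbs}{\mathrm{Gibbs}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\sign}{sign}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assm}{Assumption}

\title{Quantum hypothesis selection with optimal approximation factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fast a quantum computer can perform hypothesis selection. Given $N$ known distributions and samples from an unknown distribution $q$, the task is to output a distribution within total variation distance $C\cdot\OPT+\eps$ of $q$, where $\OPT$ is the distance from $q$ to the best hypothesis. The best possible factor is $C=3$ if the output must be a hypothesis (proper selection) and $C=2$ otherwise. Earlier quantum algorithms with run time sublinear in $N$ achieve $C=9$. We attain both optimal factors, with the optimal number of samples, in time growing as $\sqrt N$ up to logarithms. We assume a quantum oracle for the densities of the hypotheses, classical samples from all the distributions, and quantum-readable memory.
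For small $\eps$, $N\ge\eps^{-5}$ and constant failure probability, we determine the complexity up to factors polylogarithmic in $N$. Proper selection takes time $\tilde\Theta(\sqrt N/\eps)$ for every $C\ge3$. Improper selection with $C=2+\gamma\le 3$ takes time $\tilde\Theta\big(\sqrt N/(\eps(\gamma+\sqrt\eps))\big)$. The lower bounds apply to algorithms whose cost does not depend on the domain and whose output refers to at most $N/\log^2N$ hypotheses. In this regime the classical run time $\tilde{\mathcal O}(N/\eps^2)$ therefore admits a full quadratic speedup at every constant factor above $2$, but not at $2$ itself, where the complexity is $\tilde\Theta(\sqrt N/\eps^{3/2})$.
\end{abstract}

\section{Introduction}
\subsection{Background and motivation}

Choosing a model that explains observed data is one of the basic tasks of statistics. In its simplest form there is a finite list of candidate distributions, none of which need be correct, and one wants to do nearly as well as the best of them. Many learning algorithms reduce to this task by listing a fine cover of the family to be learned \cite{DL01}. Covers are very large. The number of samples needed is only logarithmic in the number $N$ of candidates, so the bottleneck is computation.

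Quek, Canonne and Rebentrost \cite{QCR20} showed that a quantum computer can select a hypothesis in time sublinear in $N$. They regard the Scheff\'e test as a noisy comparator and adapt quantum minimum finding \cite{DH96} to it. Their algorithm makes $\tilde{\mathcal O}(\sqrt{N(1+\Delta)})$ tests, where $\Delta$ bounds the number of hypotheses that the test may confuse with any given one. Its output can be $9$ times as far from the truth as the best candidate. Classical algorithms, on the other hand, now reach the optimal factors $3$ and $2$ in nearly linear time \cite{Zou26,KST26,AACSSZ26}. More data does not reduce the approximation factor, so the quantum speedup has so far been paid for with a weaker statistical guarantee.

Is this loss necessary, and how fast can a quantum computer reach a given factor? We show that no loss is necessary. For large classes we also give matching upper and lower bounds for every achievable factor.

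\subsection{Notation}
We write $[N]=\{1,\dots,N\}$, $z_+=\max(z,0)$ and $[z]_0^1=\min(1,z_+)$. Distributions are functions on a finite domain $\mathcal X$, whose size enters none of our bounds. We put $\langle f,g\rangle=\sum_xf(x)g(x)$. The total variation distance is $d(p,q)=\frac12\|p-q\|_1=\sum_x(p(x)-q(x))_+$. For $u\colon[n]\to\mathbb R$, $\Gibbs(u)$ is the distribution on $[n]$ proportional to $e^{u}$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in all parameters, including $N$, $1/\eps$ and $1/\delta$. Throughout, $N\ge2$.

\subsection{Problem statement and results}

\begin{problem}[Hypothesis selection with factor $C$]\label{prob}
Given access to hypotheses $\mathcal P=\{p_1,\dots,p_N\}$ and samples from an unknown distribution $q$, output a distribution $\hat p$ with
\[
d(\hat p,q)\le C\cdot\OPT+\eps,\qquad\text{where }\OPT=\min_id(p_i,q).
\]
The selection is \emph{proper} if $\hat p$ is required to lie in $\mathcal P$, and \emph{improper} otherwise.
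\end{problem}

We use the quantum version of the access model of \cite{AACS26,Zou26,AACSSZ26}. The values $p_i(x)$ can be queried in superposition, and all samples are classical. Run times assume unit-cost arithmetic and quantum-readable memory. An improper output consists of a list of hypotheses and a rule that builds $\hat p$ from them. Section~\ref{sec:model} gives the details. Our main algorithm has the following guarantee.

\begin{theorem}\label{thm:main}
Let $\eps,\delta\in(0,\frac12]$ and $\gamma\in[0,1]$. In the model of Section~\ref{sec:model}, there is a quantum algorithm that takes $\Ord{\log(N/\delta)/\eps^2}$ samples from $q$, runs in time
\[
\tOrd{\frac{\sqrt N}{\eps(\gamma+\sqrt\eps)}+\frac1{\eps^2(\gamma+\sqrt\eps)^4}},
\]
and outputs an index $\hat\imath$ and a distribution $\hat p$ built from $\tilde{\mathcal O}((\gamma+\sqrt\eps)^{-2})$ hypotheses. With probability at least $1-\delta$,
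\[
d(\hat p,q)\le(2+\gamma)\OPT+\eps\qquad\text{and}\qquad d(p_{\hat\imath},q)\le(3+\gamma)\OPT+\eps .
\]
\end{theorem}

The choice $\gamma=0$ is allowed. The algorithm does not know $\OPT$, and it needs no assumption on how the hypotheses are spaced. If a constant success probability is enough, proper selection with factor exactly $3$ can be done faster.

\begin{theorem}\label{thm:proper}
Let $\eps\in(0,\frac12]$. In the same model, proper selection with factor $3$ can be done with success probability $3/4$, using $\Ord{\log(N)/\eps^2}$ samples from $q$ and time $\tilde{\mathcal O}(\sqrt N/\eps+1/\eps^2)$.
\end{theorem}

Our lower bound matches the leading terms of the improper guarantee in Theorem~\ref{thm:main} and of Theorem~\ref{thm:proper}.

\begin{theorem}\label{thm:lower}
Let $\eps$ be smaller than a suitable absolute constant, $N\ge1/\eps$ and $\gamma\ge0$. Suppose a quantum algorithm in the same model solves Problem~\ref{prob} with factor $2+\gamma$ and success probability $2/3$ on every finite domain. Suppose also that its numbers of queries and samples are bounded independently of the domain, and that its output refers to at most $N/\log^2N$ hypotheses. Then it makes
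\[
\Omega\left(\frac{\sqrt N}{\eps}\max\left\{1,\ \frac1{(\gamma+\sqrt\eps)\log^{3/2}(1/\eps)}\right\}\right)
\]
queries to the hypotheses.
\end{theorem}

When $N\ge\eps^{-5}$ and $\eps$ is small, the leading terms dominate both upper bounds, and the outputs of both algorithms are short enough for Theorem~\ref{thm:lower} to apply. This gives the following.

\begin{corollary}\label{cor}
Let $\eps$ be sufficiently small and $N\ge\eps^{-5}$. Among the algorithms described in Theorem~\ref{thm:lower}, the optimal query complexity and run time are $\tilde\Theta(\sqrt N/\eps)$ for proper selection with any factor $C\ge3$, and $\tilde\Theta\big(\sqrt N/(\eps(\gamma+\sqrt\eps))\big)$ for improper selection with factor $2+\gamma\in[2,3]$. In particular, factor $2$ costs $\tilde\Theta(\sqrt N/\eps^{3/2})$.
\end{corollary}

Informally, the bound arises as follows. To reach factor $2+\gamma$, one may have to combine about $\gamma^{-2}$ particular hypotheses, each of which is betrayed only by a bias of order $\eps$ in the samples. Finding them costs $\sqrt{N\gamma^{-2}}/\eps$. Relative accuracy below $\sqrt\eps$ is never needed, because the triangle inequality behind the factor $2$ leaves a usable slack of order $\OPT^2$. The difficulty for the algorithm is that the useful hypotheses depend on one another, so that they cannot be collected in a single search. It must also find them without spending extra samples.

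\subsection{Related work}

This work draws on classical hypothesis selection, on quantum search, and on online learning.

The factor $3$ goes back to Yatracos \cite{Yat85}, and the factor $2$ to Bousquet, Kane and Moran \cite{BKM19}. Neither can be improved with a number of samples independent of the domain \cite{CDSS14,BKM19,AACS26}, and $\Omega(\log(N/\delta)/\eps^2)$ samples are needed (see \cite{KST26}). These limits are statistical, so they bind our algorithms too. Nearly linear time was first reached for factor $3$ by filtering algorithms \cite{ABS24,AACS26}, and Theorem~\ref{thm:proper} is a quantum implementation of their strategy. The closest classical works are those of Zou \cite{Zou26}, Kale, Shaeiri and Talwar \cite{KST26}, and Aamand et al.\ \cite{AACSSZ26}. The last obtains both optimal factors in time $\mathcal O(N\log(N/\delta)/\eps^2)$. From these three papers we take the plan of playing multiplicative weights against pointwise weighted quantiles, with fresh samples in each round. Our first two tests in Section~\ref{sec:select} are smoothed forms of the two one-sided constraints of \cite{AACSSZ26}.

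On the quantum side, the starting point is \cite{QCR20}, which assumes oracles for Scheff\'e sets and their masses in place of a density oracle. Mande, Paraashar and Saurabh \cite{MPS23} find a king in any tournament with $\tilde{\mathcal O}(\sqrt N)$ queries. Applied to the Scheff\'e tournament, this removes $\Delta$ but keeps the factor $9$. Quantum Gibbs sampling has been used to speed up multiplicative weights in \cite{AG19,BGJST23,GJLW23}. It does not give our bounds directly: over the $\tilde\Theta(\eps^{-2})$ rounds of the classical algorithms, the method of \cite{BGJST23} spends $\tilde{\mathcal O}(\sqrt N/\eps^{5/2})$ to draw just one hypothesis per round.

Section~\ref{sec:weights} uses ideas from Clarkson's constraint sampling \cite{Cla95}, from strongly adaptive learning \cite{DGS15}, and from the nested pools of experts used to save memory in \cite{PR23}. The hidden spikes in our lower bound come from \cite{CDSS14,BKM19}.

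\subsection{Organization}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:gibbs} reviews the quantum primitives. Section~\ref{sec:weights} presents the subroutine that decides which hypotheses to examine. Section~\ref{sec:select} builds two algorithms on it: one that is given a rough location for $q$, and the algorithm of Theorem~\ref{thm:main}. Sections~\ref{sec:filter} and~\ref{sec:lower} prove Theorems~\ref{thm:proper} and~\ref{thm:lower}.

\section{Hypothesis selection with a density oracle}\label{sec:model}

\begin{assm}[Data access]
We are given the following.
\begin{itemize}
\item Densities: a unitary $|i,x,0\rangle\mapsto|i,x,p_i(x)\rangle$ and its inverse.
\item Samples from the hypotheses: for a classical index $i$, a fresh classical draw from $p_i$.
\item Samples from the unknown distribution: a fresh classical draw from $q$.
\end{itemize}
\end{assm}

A \emph{query} is a use of either of the first two items. The \emph{run time} charges one unit for an oracle call, a gate, an arithmetic operation, or an access to a classical memory that can be read in superposition. As in the classical papers, a number or a point of $\mathcal X$ occupies one word and arithmetic is exact.

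\begin{defn}[Output]
An algorithm outputs a list $\mathcal L\subseteq[N]$ and arbitrary classical data. Together with $(p_i)_{i\in\mathcal L}$, these must determine $\hat p$. We say that the output \emph{refers to} the hypotheses in $\mathcal L$.
\end{defn}

A proper output refers to one hypothesis. A lower bound needs some limit on $|\mathcal L|$, since otherwise an algorithm could output its samples along with an instruction to run a classical algorithm later.

\begin{defn}[Tables and estimable functions]
A \emph{table} is a function on $[n]$ of the form $u(j)=c\sum_{l=1}^mf(j,l)$, where $c>0$ and $f(j,l)\in[-1,1]$ can be computed in constant time from $j$ and the $l$-th entry of a stored list. Its \emph{weight} is $cm$. For $Q\ge1$, a function $u\colon[n]\to[-Q,Q]$ is \emph{$Q$-estimable} if, for all $\theta,\delta_0\in(0,1]$, a quantum circuit running in time $\tilde{\mathcal O}(Q/\theta)$ on input $|j\rangle$ estimates $u(j)$ to within $\theta$, except with probability $\delta_0$.
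\end{defn}

\section{Quantum maximum finding and Gibbs sampling}\label{sec:gibbs}

We use two facts from \cite{BHMT02} about a circuit that accepts with probability $a$. \emph{Amplitude estimation} finds $a$ to within $\theta$ with $\mathcal O(\theta^{-1}\log(1/\delta_0))$ uses of the circuit. If $a\ge a_0$, \emph{amplitude amplification} samples the output of the circuit conditioned on acceptance with $\mathcal O(a_0^{-1/2}\log(1/\delta_0))$ uses. Each fails with probability at most $\delta_0$. By the first fact, a table of weight at most $Q$ is $Q$-estimable.

The next lemma is a variant of known results on minimum finding \cite{DH96,AGGW20} and on drawing many samples at once \cite{Ham22,BGJST23,GJLW23}. We prove it in the form we need.

\begin{lemma}[Searching and sampling]\label{lem:gibbs}
Let $u\colon[n]\to\mathbb R$ be $Q$-estimable and $\theta\in(0,1]$. Except with probability $\delta_0$, one can
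\begin{enumerate}
\item find $j$ with $u(j)\ge\max u-\theta$, in time $\tilde{\mathcal O}(Q\sqrt n/\theta)$;
\item draw $k$ independent samples from a distribution within total variation distance $\theta$ of $\Gibbs(u)$, in time $\tilde{\mathcal O}(Q(\sqrt{nk}+k)/\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
An estimating unitary with error probability $\delta_1$ is within $\mathcal O(\sqrt{\delta_1})$ in operator norm of one that never errs. Taking $\delta_1$ polynomially small, we may assume that no estimate errs.

For item 1, fix a threshold $y$. Amplify the circuit that draws a uniform $j$, estimates $u(j)$ to within $\theta/4$, and accepts if the estimate is at least $y$. With $\tilde{\mathcal O}(\sqrt n)$ uses this finds an index whenever $\max u\ge y+\theta/4$, and any index found has $u(j)\ge y-\theta/4$. Bisection on $[-Q-1,Q+1]$ ends with a successful threshold and an unsuccessful one at most $\theta/2$ above it. The index found at the former is as required.

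For item 2, let $Z=\sum_je^{u(j)}$. We first find a set $\mathcal H$ of size $\tilde{\mathcal O}(k)$ outside of which $e^{u(j)}\le2eZ/k$. If $k\ge n$, take $\mathcal H=[n]$. Otherwise apply a random affine permutation modulo a prime $P\in[n,2n]$, and cut the residues into blocks of length $\lceil P/k\rceil$. Two given indices share a block with probability at most $1/k$. Apply item 1 with accuracy $1$ in each block. If fewer than $k/2$ other indices have value at least $u(j)-1$, then $j$ wins its block with probability at least $1/2$. Every other $j$ has $e^{u(j)}\le2eZ/k$. So we may let $\mathcal H$ be the set of winners in $\mathcal O(\log(n/\delta_0))$ repetitions.

Now estimate $u$ on $\mathcal H$, and use item 1 to estimate its maximum outside $\mathcal H$, both to constant accuracy. This gives an explicit function $b\ge u+1$, constant outside $\mathcal H$, with $\sum_je^{b(j)}=\mathcal O((1+n/k)Z)$. Consider the circuit that draws $j$ from $\Gibbs(b)$, computes an estimate $\tilde u$ within $\theta/4$ of $u(j)$, and accepts with probability $e^{\tilde u-b(j)}$. It accepts with probability $\Omega(1/(1+n/k))$. Conditioned on acceptance, the law of $j$ is pointwise within a factor $e^{\pm\theta/2}$ of $\Gibbs(u)$. Amplify it $k$ times.
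\end{proof}

The cost depends only polylogarithmically on $1/\delta_0$. We therefore analyze our algorithms as if these subroutines never failed, and reserve a fixed fraction of the error budget for them. An algorithm that exceeds its stated run time is aborted.

\section{Multiscale weights}\label{sec:weights}

The search for useful hypotheses will take the form of the following game.

\begin{defn}[Weights game]\label{def:game}
There are $n\ge 2$ experts, $T$ rounds, and a convex set $\mathcal G\subseteq[-1,1]^n$ fixed in advance. For a known $D\ge1$ and every $v\in(0,\frac12]$, the set $\mathcal G$ has a $v$-net in $\ell_\infty$ of size at most $\exp(Dv^{-2}\ln(1/v))$. In round $t$:
\begin{enumerate}
\item The algorithm announces a probability vector $w_t$ on $[n]$ by listing its nonzero entries.
\item The opponent, who sees everything, picks a hidden gain vector $g_t\in\mathcal G$ with $\langle w_t,g_t\rangle\le1/\sqrt T$.
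\item The algorithm receives a table $\hat g_t=g_t+\xi_t$. Conditioned on everything up to and including $g_t$,
\begin{equation}\label{eq:noise}
\E\,e^{\lambda\xi_t(j)}\le e^{\lambda^2/2}\qquad\text{for all }j\in[n]\text{ and }|\lambda|\le1 .
\end{equation}
\end{enumerate}
All tables have the same coefficient $c$, so a sum of consecutive tables is a table.
\end{defn}

For a set $J$ of rounds we write $g_J=\sum_{t\in J}g_t$, and likewise $\hat g_J$ and $\xi_J$. The algorithm's goal is to keep $\max_jg_{[T]}(j)$ of order $\sqrt{T\log(n/\delta)}$.

By Lemma~\ref{lem:gibbs}, experts are cheap only when drawn in large batches, so we would like to keep one batch for many rounds. The danger is that an expert outside the batch gains a great deal in the meantime. We prevent this by running the same scheme on shorter intervals, with smaller batches and cruder estimates. Every scale turns out to have the same total cost, up to logarithms.

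Put $\delta'=\delta/6$, $L_0=\ln(12n/\delta)$, $L=\ln(24nT/\delta)$ and $R=\lceil(100L)^2\rceil$. Assume $T\ge400L_0$. Let $\ell_h=\lceil T/R^h\rceil$, and let $H$ be the least $h\ge1$ with $\ell_h\le400L$. The interval $[T]$ has level $0$. Each interval of level $h<H$ is cut into at most $R$ consecutive \emph{children}, which have level $h+1$ and length at most $\ell_{h+1}$.

Intervals of level $h<H$ are called \emph{funded}. Each has an initial capital $\pi_h$ and a rate $\eta_h$, where
\[
\pi_0=\tfrac12,\qquad \pi_h=\tfrac1{4T}\ \text{ and }\ L_h=L\ \text{ for }h\ge1,\qquad \eta_h=\sqrt{L_h/\ell_h}.
\]
For $h<H$ we have $T^{-1/2}\le\eta_h\le1/20$ and $e^{L_h}=n/(\pi_h\delta')$. Also $R^h<T$, so $R^h\ell_h\le2T$. At most $2T$ funded intervals have positive level, so the total initial capital is at most $1$. The batch sizes are
\[
k_h=\left\lceil60R^2\big(Dv_h^{-2}\ln(1/v_h)+L+\ln R\big)\right\rceil=\tilde{\mathcal O}(D\ell_h),\qquad\text{where }v_h=\frac1{25R\sqrt{\ell_hL_h}}.
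\]
We add a dummy expert $\bot$, for which $g_t$, $\hat g_t$ and $\xi_t$ are zero.

\begin{algorithm}[H]
\caption{\textsc{MultiscaleWeights}$(n,T,D,\delta)$}
\begin{algorithmic}
\For{$t=1,\dots,T$}
 \For{each funded interval $J$, of level $h$, with a child $I$ that starts at $t$}
  \State Let $\mu_I=\Gibbs\big(\eta_h\sum_{s\in J,\,s<t}\hat g_s\big)$.
  \State Draw a list $S_I$ of $k_h$ samples from $\mu_I$, using Lemma~\ref{lem:gibbs} with $\theta=1/(12R)$.
  \State Pool the capital of $J$. Put a fraction $1/(R+1)$ of it in an account labelled $\bot$.
  \State Split the rest equally among accounts labelled by the entries of $S_I$.
 \EndFor
 \State Call an account \emph{open} if its interval $J$ contains $t$. Its rate is that of $J$.
 \State Announce $w_t(j)\propto\sum(\text{rate}\times\text{balance})$, summed over the open accounts labelled $j\in[n]$.
 \State Receive $\hat g_t$.
 \State Multiply each open account, with label $j$ and rate $\eta$, by $\exp(4\eta\hat g_t(j)-52\eta^2)$.
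\EndFor
\end{algorithmic}
\end{algorithm}

Let $\sigma_I$ be the distribution on $[n]\cup\{\bot\}$ according to which the capital is split at the start of $I$.

\subsection{Guarantees for a single interval}

\begin{lemma}[Batches are representative]\label{lem:batch}
With probability at least $1-\delta'$, the following holds for every child $I$ of every funded interval, where $\eta$ is the rate of the parent. If $2\eta g_I(j)\le1$ for all $j$, then
\[
\E_{\mu_I}e^{2\eta g_I}\le(1+1/R)\,\E_{\sigma_I}e^{2\eta g_I}.
\]
\end{lemma}

\begin{proof}
Let the parent have level $h$, and condition on the history before $S_I$ is drawn. For $y\in\mathbb R^n$ put $f_y(j)=\exp(\min(1,2\eta|I|y(j)))\in[0,e]$. Moving $y$ by $v_h$ in $\ell_\infty$ changes $f_y$ by at most $2e\eta\ell_hv_h\le1/(4R)$. The error of the sampler changes the mean of $f_y$ by at most $e/(12R)\le1/(4R)$. By Hoeffding's inequality, the average of $f_y$ over $S_I$ falls more than $1/(4R)$ below its mean with probability at most $\exp(-k_h/(60R^2))$.

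Take a union bound over a $v_h$-net of $\mathcal G$. Except with probability $e^{-L}/R\le\pi_h\delta'/R$, every $y\in\mathcal G$ satisfies
\[
\E_{\mu_I}f_y\le\avg_{j\in S_I}f_y(j)+1/R .
\]
These failure probabilities sum to at most $\delta'$. The inequality holds for all $y\in\mathcal G$ at once, so we may take $y=g_I/|I|$, even though this vector depends on $S_I$. Then $f_y=e^{2\eta g_I}$, and the right side equals $(1+1/R)\E_{\sigma_I}e^{2\eta g_I}$.
\end{proof}

\begin{lemma}[Capital and noise stay bounded]\label{lem:capital}
With probability at least $1-4\delta'$, every funded interval $J$, of level $h$ and rate $\eta$, satisfies
\begin{gather*}
\prod_I\E_{\sigma_I}e^{4\eta\hat g_I}\le e^{53L_h},\\
\max\Big\{\prod_I\E_{\mu_I}e^{2\eta\xi_I},\ \ \prod_I\E_{\sigma_I}e^{-4\eta\xi_I},\ \ \frac1n\sum_je^{-\eta\xi_J(j)}\Big\}\le e^{9L_h},
\end{gather*}
where the products range over the children of $J$.
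\end{lemma}

\begin{proof}
Consider an open account with label $j$ and rate $\eta$. By \eqref{eq:noise}, round $t$ multiplies it in expectation by at most $e^z$, where $z=4\eta g_t(j)-44\eta^2$. Since $\eta\le1/20$ we have $|z|\le6.2\eta\le 1$. Hence
\[
e^z\le1+z+z^2\le1+4\eta(g_t(j)-\eta)\le1+4\eta\big(g_t(j)-T^{-1/2}\big).
\]
Multiply by the balances and sum over the accounts with labels in $[n]$. By the definition of $w_t$, the expected change is at most a positive multiple of $\langle w_t,g_t\rangle-T^{-1/2}$, which is at most $0$. Accounts labelled $\bot$ only shrink. The total capital of all intervals is therefore a supermartingale. By Markov's inequality it ends at or below $1/\delta'$, except with probability $\delta'$. The final capital of $J$ is $\pi_he^{-52\eta^2|J|}\prod_I\E_{\sigma_I}e^{4\eta\hat g_I}$, and $\eta^2|J|\le L_h$. This gives the first bound.

The distributions $\mu_I$ and $\sigma_I$ are fixed before the rounds of $I$ are played. Applying \eqref{eq:noise} one round at a time shows that each of the other three quantities has expectation at most $e^{8\eta^2|J|}\le e^{8L_h}$. Each thus exceeds $e^{9L_h}$ with probability at most $\pi_h\delta'$. Summing over $J$ gives at most $3\delta'$.
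\end{proof}

\subsection{Guarantees across scales}

\begin{lemma}[Accuracy and run time of \textsc{MultiscaleWeights}]\label{lem:weights}
Let $T\ge400L_0$. With probability at least $1-\delta$,
\[
\max_jg_{[T]}(j)\le32\sqrt{TL_0}.
\]
Altogether $\tilde{\mathcal O}(DT)$ experts receive nonzero weight. If all tables have weight at most $\Lambda$, where $\Lambda\ge1$, the sampling takes total time $\tilde{\mathcal O}(\Lambda T(\sqrt{nD}+D\sqrt T))$. The remaining work is to evaluate each table at $\tilde{\mathcal O}(DT)$ experts. These cost bounds hold even if the opponent's gains break the rules of the game.
\end{lemma}

\begin{proof}
Assume the events of Lemmas~\ref{lem:batch} and~\ref{lem:capital}. This leaves $\delta'$ for the subroutines. We show by downward induction on $h$ that every interval $J$ of level $h$ has $g_J(j)\le32\sqrt{\ell_hL_h}$ for all $j$. At level $H$ this holds because $g_J(j)\le\ell_H\le20\sqrt{\ell_HL}$.

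Let $J$ have level $h<H$ and rate $\eta$, and let $I$ be a child of $J$. If $\ell_{h+1}=1$, then $2\eta g_I\le1/10$. Otherwise $\ell_{h+1}\le2\ell_h/R$, and the induction hypothesis gives $2\eta g_I\le64L\sqrt{2/R}\le1$. So Lemma~\ref{lem:batch} applies to $I$. Using the Cauchy--Schwarz inequality once before that lemma and once after it,
\begin{align*}
\E_{\mu_I}e^{\eta\hat g_I}&\le\big(\E_{\mu_I}e^{2\eta g_I}\big)^{1/2}\big(\E_{\mu_I}e^{2\eta\xi_I}\big)^{1/2}\\
&\le(1+1/R)^{1/2}\big(\E_{\sigma_I}e^{4\eta\hat g_I}\big)^{1/4}\big(\E_{\sigma_I}e^{-4\eta\xi_I}\big)^{1/4}\big(\E_{\mu_I}e^{2\eta\xi_I}\big)^{1/2}.
\end{align*}
Multiply over the at most $R$ children. The left side telescopes, and Lemma~\ref{lem:capital} bounds the right side:
\[
\frac1n\sum_je^{\eta\hat g_J(j)}\le\exp\Big(\tfrac12+\big(\tfrac{53}4+\tfrac94+\tfrac92\big)L_h\Big)=e^{1/2+20L_h}.
\]
The last bound of Lemma~\ref{lem:capital} now gives
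\[
\eta g_J(j)=\eta\hat g_J(j)-\eta\xi_J(j)\le2\ln n+\tfrac12+29L_h\le32L_h,
\]
which completes the induction.

Level $h$ draws at most $R^{h+1}\le2RT/\ell_h$ batches of size $\tilde{\mathcal O}(D\ell_h)$. This bounds the number of experts. Each batch comes from a table of weight at most $\eta_h\ell_h\Lambda\le\Lambda\sqrt{\ell_hL}$. By Lemma~\ref{lem:gibbs} it costs $\tilde{\mathcal O}\big(\Lambda\sqrt{\ell_h}(\sqrt{nD\ell_h}+D\ell_h)\big)$. Sum over the batches and the $\mathcal O(\log T)$ levels.
\end{proof}

\section{Quantum hypothesis selection}\label{sec:select}

We play the weights game with $n=3N$ experts, which are three tests for each hypothesis. The opponent answers with a \emph{proxy} for $q$, that is, a function $m\colon\mathcal X\to[0,\infty)$ that need not have mass one. A test gains when it tells the proxy apart from $q$.

\begin{defn}[Tests and gains]
Fix $\kappa\in(0,1]$. For $y\ge0$ and $p_i(x)>0$ let
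\[
\phi_{i,1}(x,y)=\left[\frac{p_i(x)-y}{\kappa p_i(x)}\right]_0^1,\quad
\phi_{i,2}(x,y)=-\left[\frac{y-p_i(x)}{\kappa p_i(x)}\right]_0^1,\quad
\phi_{i,3}(x,y)=\left[\frac{p_i(x)-y}{p_i(x)}\right]_0^1 .
\]
If $p_i(x)=0$, the three values are $0$, $-1$ and $0$. The gain of a test $j\in[N]\times[3]$ against a proxy $m$ is
\[
G_j(m)=\sum_x\big(q(x)-m(x)\big)\phi_j(x,m(x)).
\]
\end{defn}

As a function of $y$, each test is continuous, piecewise linear and nonincreasing, and it is at most $0$ for $y\ge p_i(x)$.

\subsection{From small gains to a good output}

The first two tests yield the factors $2$ and $3$. The third yields a negative quadratic term, which will later absorb a relative error of order $\sqrt\eps$.

\begin{lemma}[Rounding]\label{lem:round}
Let $m_1,\dots,m_T$ be proxies, and let $\Gamma\ge\kappa+(\max_j\avg_tG_j(m_t))_+$. Put $\bar m=\avg_tm_t$, $Z=\|\bar m\|_1$ and $\hat p=\bar m/Z$. (If $Z=0$, let $\hat p$ be any distribution.) Put $b_i=\avg_t\|(m_t-p_i)_+\|_1$, and let $\hat\imath$ satisfy $b_{\hat\imath}\le\min_ib_i+\Gamma$. Then, with $r=\OPT$,
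\begin{equation}\label{eq:round}
d(\hat p,q)\le2r-\frac{r^2}{16}+2\Gamma,\qquad d(p_{\hat\imath},q)\le3r-\frac{r^2}{16}+4\Gamma,\qquad Z\ge1-r-\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_i=\avg_t\|(p_i-m_t)_+\|_1$, so that $Z=1+b_i-a_i$ for every $i$. Let $p$ be a best hypothesis. Write $a,b$ for its two values and $\phi_1,\phi_2,\phi_3$ for its tests, evaluated at the proxy $m$ under discussion.

Pointwise, $(p-m)_+\le(p-m)\phi_1+\kappa p$. Since $\phi_1$ takes values in an interval of length one, $\langle p-m,\phi_1\rangle\le r+\langle q-m,\phi_1\rangle$. Averaging over $t$ gives $a\le r+\Gamma$, and hence the bound on $Z$. In the same way, $(m-p)_+\le(p-m)\phi_2+\kappa p$ gives $b\le r+\Gamma$.

Let $o=\min((p-m)_+,(p-q)_+)$. Checking the possible orders of $p,q,m$ at a point shows that
\[
(q-m)_+\le(q-p)_++(p-m)_+-o,\qquad(m-q)_+\le(p-q)_++(m-p)_+-o .
\]
We have $(p-q)\phi_3\le(p-q)_+$ and $(p-q)\phi_3\le p\,\phi_3=(p-m)_+$. Thus $o\ge(p-m)\phi_3-(q-m)\phi_3$. By Cauchy--Schwarz,
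\[
\langle p-m,\phi_3\rangle=\sum_{x:\,p(x)>0}\frac{(p(x)-m(x))_+^2}{p(x)}\ge\|(p-m)_+\|_1^2 .
\]
So the average over $t$ of $\|o\|_1$ is at least $a^2-\Gamma$. By convexity,
\[
\|(q-\bar m)_+\|_1\le r+a-a^2+\Gamma,\qquad\|(\bar m-q)_+\|_1\le r+b-a^2+\Gamma .
\]
For any distribution $f$,
\begin{equation}\label{eq:norm}
d(\hat p,f)\le\|(f-\bar m)_+\|_1\ \text{ if }Z\le1,\qquad d(\hat p,f)\le\|(\bar m-f)_+\|_1/Z\ \text{ if }Z\ge1 .
\end{equation}
Indeed, $\hat p\ge\bar m$ in the first case, and $\hat p-f\le(\bar m-f)/Z$ in the second. Therefore
\[
d(\hat p,q)\le\frac{r+\max(a,b)-a^2+\Gamma}{\max(1,Z)} .
\]
If $a\ge r/4$, this is at most $2r-r^2/16+2\Gamma$. If $a<r/4$ and $b\le r/2$, it is at most $3r/2+\Gamma$. Otherwise $Z\ge1+r/4$, and it is at most $2r(1-r/5)+2\Gamma$. Since $r\le1$, the first claim holds in all three cases.

By \eqref{eq:norm}, $d(\hat p,p_i)\le\max(a_i,b_i)=b_i+(1-Z)_+$ for every $i$. For $i=\hat\imath$ this is at most $\max(a,b)+\Gamma\le r+2\Gamma$. The triangle inequality gives the second claim.
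\end{proof}

\subsection{Anchored proxies}

With gains of order one, the game would need about $\eps^{-2}$ rounds. To shorten it, we keep every proxy within distance $\mathcal O(\beta)$ of an \emph{anchor} $p_0\in\mathcal P$. If $q$ is that close to the anchor too, then all gains are of order $\beta$. Throughout, $\beta\in(0,2]$.

\begin{lemma}[Anchored response]\label{lem:response}
Let $w$ be a probability vector on the tests. Let $\mathcal A$ consist of the anchor and the hypotheses with a test in the support of $w$, and put $K=|\mathcal A|$. In classical time $\tilde{\mathcal O}(K^2/\beta)$, without samples from $q$, one can construct a proxy $m\le\max_{p\in\mathcal A}p$ that can be evaluated at any point in time $\tilde{\mathcal O}(K)$. Except with probability $\delta_0$:
\begin{enumerate}
\item $\|m-p_0\|_1\le3\beta$;
\item if $\|q-p_0\|_1\le\beta$, then $\sum_jw_jG_j(m)\le\beta/T$.
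\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_x(y)=\sum_jw_j\phi_j(x,y)$. For $\nu\in[0,1]$, define $m_\nu(x)$ by starting at $y=p_0(x)$ and moving as follows. If $F_x(y)>\nu$, increase $y$ until $F_x(y)=\nu$. If $F_x(y)<-\nu$, decrease $y$ until $F_x(y)=-\nu$ or $y=0$. Otherwise do not move.

An upward move stops at or before $\max_{p\in\mathcal A}p(x)$, where $F_x\le0$. The endpoint can be found by sorting the $\mathcal O(K)$ breakpoints of $F_x$. Note that $m_1=p_0$, and that for $\nu<\nu'$ the value $m_{\nu'}(x)$ lies between $p_0(x)$ and $m_\nu(x)$.

Let $\nu<\nu'$, and let $m$ be a convex combination of $m_\nu$ and $m_{\nu'}$. We claim that at every point, with $F=F_x(m(x))$,
\begin{equation}\label{eq:vi}
(q-m)F\le\nu'|q-p_0|-\nu|m-p_0| .
\end{equation}
Write $(q-m)F=(q-p_0)F-(m-p_0)F$. There are four cases.
\begin{itemize}
\item If $m>p_0$, then $\nu\le F\le\nu'$, which gives \eqref{eq:vi}.
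\item If $m<p_0$ and $m_{\nu'}>0$, then $-\nu'\le F\le-\nu$, which gives \eqref{eq:vi}.
\item If $m<p_0$ and $m_{\nu'}=0$, then $m=0$ and $F\le-\nu$. So $qF\le-\nu q\le\nu|q-p_0|-\nu p_0$.
\item If $m=p_0$, then $m_{\nu'}=p_0$. So either $|F|\le\nu'$, or $m=0$ and $F<0$. Both give \eqref{eq:vi}.
\end{itemize}

Let $\rho_\nu=\|m_\nu-p_0\|_1$, and let $\bar p$ be the uniform mixture of $\mathcal A$. Then $\rho_\nu$ is the mean under $\bar p$ of $|m_\nu-p_0|/\bar p$, which lies in $[0,K]$. By the Chernoff bound, $\tilde{\mathcal O}(K/\beta)$ samples give an estimate with $|\hat\rho_\nu-\rho_\nu|\le(\rho_\nu+\beta)/4$.

If $\hat\rho_0\le2\beta$, output the proxy with parameter $\nu=0$. Then $\rho_0\le3\beta$, and summing \eqref{eq:vi} with $\nu=0$ and $\nu'=1/T$ gives item 2.

Otherwise, as $\hat\rho_1=0$, bisection over the multiples of $1/T$ finds $\nu$ and $\nu'=\nu+1/T$ with $\hat\rho_\nu>2\beta\ge\hat\rho_{\nu'}$. Output the convex combination of $m_\nu$ and $m_{\nu'}$ for which the same combination of the two estimates equals $2\beta$. The two proxies lie on the same side of $p_0$ at every point, so $\rho=\|m-p_0\|_1$ is that combination of $\rho_\nu$ and $\rho_{\nu'}$. Hence $|2\beta-\rho|\le(\rho+\beta)/4$, which gives $\beta\le\rho\le3\beta$. Summing \eqref{eq:vi} yields $\sum_jw_jG_j(m)\le(\nu'-\nu)\beta=\beta/T$.
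\end{proof}

\begin{lemma}[Gain vectors have small nets]\label{lem:net}
Let $\mathcal G_0$ be the set of vectors $(G_j(m)/(4\beta))_j$ over all proxies with $m\le\sum_ip_i$ and $\|q-m\|_1\le4\beta$. The convex hull $\mathcal G$ of $\mathcal G_0\cup\{0\}$ satisfies Definition~\ref{def:game} with $D=\mathcal O(\log^2(4N/\beta))$.
\end{lemma}

\begin{proof}
Since $|\phi_j|\le 1$, we have $\mathcal G\subseteq[-1,1]^n$. Fix $v\in(0,\frac12]$ and put $v'=v/5$. Choose a $v'$-net $\mathcal N\subseteq\mathcal G_0$ of size $\mathcal O(1/v)^n$. Let $\omega=(q+\sum_ip_i)/(N+1)$, and write $\phi(x,y)$ for the vector of all tests. The element of $\mathcal G_0$ that belongs to $m$ equals $\E_{x\sim\omega}[c(x)\phi(x,m(x))]$, where $c=(q-m)/(4\beta\omega)$. Here $|c|\le(N+1)/(4\beta)$ and $\E_\omega|c|\le1$.

By Hoeffding's inequality and a union bound, one list of $\mathrm{poly}(N/(\beta v))$ points serves all of $\mathcal N$, in the following sense. For each element of $\mathcal N$, the average of $c(x)\phi(x,m(x))$ over the list is within $v'$ of that element, and the average of $|c|$ is at most $2$.

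Round each coordinate of $\phi(x,y)$ towards zero to a multiple of $v'/2$. This moves each average by at most $v'$. Every coordinate is monotone in $y$, so each listed point $x$ gives only $\mathcal O(n/v)$ distinct rounded vectors. Let $\mathcal V$ consist of all these vectors, their negatives, and $0$. Then $|\mathcal V|=\mathrm{poly}(N/(\beta v))$. Every element of $\mathcal G_0$, and hence of $\mathcal G$, is within $3v'$ of $2\,\mathrm{conv}(\mathcal V)$.

We finish with Maurey's sampling argument. By Hoeffding's inequality, each point of $\mathrm{conv}(\mathcal V)$ is within $v'$ of an average of $\mathcal O(v^{-2}\log n)$ elements of $\mathcal V$. Twice these averages form a $v$-net of $\mathcal G$, of size $|\mathcal V|^{\mathcal O(v^{-2}\log n)}$.
\end{proof}

We can now state the algorithm for a given anchor and radius. Its relative accuracy is $\gamma_0\in(0,1/600]$.

\begin{algorithm}[H]
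\caption{\textsc{AnchoredSelect}$(p_0,\beta,\gamma_0,\delta)$}
\begin{algorithmic}
\State $\tau\gets\gamma_0\beta$, \ $\kappa\gets\tau$, \ $n\gets3N$, \ $L_0\gets\ln(24n/\delta)$, \ $T\gets\lceil2^{14}L_0/\gamma_0^2\rceil$, \ $B\gets\lceil\beta^{-2}\rceil$.
\State \textbf{Stage I: Playing the weights game}
\State Start \textsc{MultiscaleWeights}$(n,T,D,\delta/2)$, with $D$ from Lemma~\ref{lem:net}.
\For{$t=1,\dots,T$}
 \State Obtain $w_t$. Let $m_t$ and $\mathcal A_t$ be the proxy and the set given by Lemma~\ref{lem:response}.
 \State Draw a list $X_t$ of $B$ samples from $q$.
 \State Draw $|\mathcal A_t|B$ points from the uniform mixture of $\mathcal A_t$.
 \State Keep each such point $x$ with probability $m_t(x)/\sum_{p\in\mathcal A_t}p(x)$. Let $Y_t$ list the kept points.
 \State Supply the table $\hat g_t(j)=\frac1{4\beta B}\big(\sum_{x\in X_t}\phi_j(x,m_t(x))-\sum_{x\in Y_t}\phi_j(x,m_t(x))\big)$.
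\EndFor
\State \textbf{Stage II: Certifying and rounding}
\State Let $\hat G_j=4\beta\avg_t\hat g_t(j)$ and $\hat b_i=\avg_t\frac1B\sum_{x\in Y_t}(1-p_i(x)/m_t(x))_+$.
\State Using Lemma~\ref{lem:gibbs}, find $j$ maximizing $\hat G_j$ and $\hat\imath$ minimizing $\hat b_i$, each to within $\tau/2$.
\Ensure $\hat p\propto\avg_tm_t$, the index $\hat\imath$, and $\Gamma=(\hat G_j)_++2\tau$.
\end{algorithmic}
\end{algorithm}

Each point is stored together with the value $m_t(x)$, so one entry of a table costs one query.

\begin{lemma}[Accuracy and run time of \textsc{AnchoredSelect}]\label{lem:anchored}
With probability at least $1-\delta$, the output satisfies \eqref{eq:round}, and if $\|q-p_0\|_1\le\beta$ then also $\Gamma\le4\tau$. The algorithm takes $\mathcal O(\log(N/\delta)/\tau^2)$ samples from $q$ and time $\tilde{\mathcal O}\big(\sqrt N/(\gamma_0\tau)+1/(\gamma_0^4\tau^2)\big)$. Its output refers to $\tilde{\mathcal O}(\gamma_0^{-2})$ hypotheses.
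\end{lemma}

\begin{proof}
We may assume that Lemma~\ref{lem:response} never fails. Formally, we replace all gains and estimates by zero from its first failure onwards, and add the probability of such a failure to the error.

\emph{The tables.} Let $g_t=G(m_t)/(4\beta)$. A point $x$ appears in $Y_t$ an expected $Bm_t(x)$ times, so $\hat g_t$ has conditional mean $g_t$. The value $\hat g_t(j)$ is a sum of independent terms, one per point drawn, each of absolute value at most $1/(4\beta B)\le1$. Since $\|m_t\|_1\le1+3\beta\le7$, their second moments sum to at most $8B/(4\beta B)^2\le1/2$. A random variable with $|V|\le1$ satisfies $\E e^V\le\exp(\E V+\E V^2)$, so \eqref{eq:noise} holds. The same argument applies to the $t$-th term of $\hat b_i/(4\beta)$, whose mean is $\|(m_t-p_i)_+\|_1/(4\beta)$.

Apply \eqref{eq:noise} with $\lambda=\pm\sqrt{L_0/T}$, and then Markov's inequality. Each of these $4N$ noise sums exceeds $2\sqrt{TL_0}$ in absolute value with probability at most $2e^{-L_0}$. We have $\sqrt{L_0/T}\le\gamma_0/128$. So, except with probability $\delta/6$,
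\[
|\hat G_j-\avg_tG_j(m_t)|\le\tau/16\quad\text{and}\quad|\hat b_i-b_i|\le\tau/16\qquad\text{for all }i,j .
\]
It follows that $\Gamma$ and $\hat\imath$ meet the conditions of Lemma~\ref{lem:round}. So far we have not used any relation between $q$ and the anchor.

\emph{A good anchor.} Suppose that $\|q-p_0\|_1\le\beta$. By Lemma~\ref{lem:response}, $\|q-m_t\|_1\le4\beta$ and $\langle w_t,g_t\rangle\le1/(4T)$. The gains therefore obey the rules of the game, with the set $\mathcal G$ of Lemma~\ref{lem:net}. By Lemma~\ref{lem:weights}, except with probability $\delta/2$,
\[
\max_j\avg_tG_j(m_t)\le128\beta\sqrt{L_0/T}\le\tau .
\]
Then $\Gamma\le4\tau$. The remaining error budget of $\delta/3$ covers the subroutines and the next estimate.

\emph{Cost.} The number of samples from $q$ is $TB=\mathcal O(L_0/\tau^2)$. By the Chernoff bound, $|Y_t|=\tilde{\mathcal O}(B)$ for all $t$, so the tables have weight $\tilde{\mathcal O}(1/\beta)$. By Lemma~\ref{lem:weights}, the sampling takes time $\tilde{\mathcal O}(T(\sqrt N+\sqrt T)/\beta)$, and $\bigcup_t\mathcal A_t$ has size $\tilde{\mathcal O}(T)$. The classical work in a round is dominated by $\tilde{\mathcal O}(TB)$ evaluations of proxies, so it totals $\tilde{\mathcal O}(T^3B)$. The tables of Stage~II have weight $\tilde{\mathcal O}(1)$, so the two searches cost $\tilde{\mathcal O}(\sqrt N/\tau)$. Substituting $T=\tilde{\mathcal O}(\gamma_0^{-2})$ and $\beta=\tau/\gamma_0$ gives the claim.
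\end{proof}

\subsection{Removing the anchor}

We start with a radius so large that any anchor is good, and halve it repeatedly. Each call provides the anchor for the next. The radius may become too small without our noticing. This does no harm, because $\Gamma$ certifies the quality of the output in every call.

\begin{algorithm}[H]
\caption{\textsc{QSelect}$(\eps,\gamma,\delta)$}
\begin{algorithmic}
\State $\gamma_0\gets(\gamma+\sqrt\eps)/1200$, \ $p_0\gets p_1$.
\State Put $\beta_s=2^{1-s}$, and let $S\ge0$ be the least integer with $\gamma_0\beta_S\le\eps/32$.
\For{$s=0,\dots,S$}
 \State $(\hat p_s,\hat\imath_s,\Gamma_s)\gets$ \textsc{AnchoredSelect}$(p_0,\beta_s,\gamma_0,2^{s-S-1}\delta)$.
 \State $p_0\gets p_{\hat\imath_s}$.
\EndFor
\Ensure $\hat p_s$ and $\hat\imath_s$ for the $s$ that minimizes $\Gamma_s$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
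With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:anchored} holds in every call. Let $r=\OPT$. Say that call $s$ is \emph{good} if its anchor satisfies $\|q-p_0\|_1\le\beta_s$. Call $0$ is good. If call $s<S$ is good and $\beta_s\ge24r$, then \eqref{eq:round} gives
\[
\|q-p_{\hat\imath_s}\|_1\le6r+32\gamma_0\beta_s\le\beta_s/2,
\]
so call $s+1$ is good as well. Hence some good call has $\beta_s\le\max(24r,\beta_S)$. The least certificate $\Gamma$ therefore satisfies
\[
4\Gamma\le384\gamma_0r+16\gamma_0\beta_S\le\gamma r+\frac{\sqrt\eps\,r}3+\frac\eps2\le\gamma r+\frac{r^2}{16}+\eps .
\]
The last step uses $\sqrt\eps\,r/3\le r^2/16+4\eps/9$. Substituting in \eqref{eq:round} proves both accuracy claims.

Let $\tau_s=\gamma_0\beta_s=2^{S-s}\tau_S$. If $S\ge1$, then $\tau_S>\eps/64$. If $S=0$, then $\tau_S=2\gamma_0\ge\eps/600$. The number of samples is thus of order
\[
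\sum_{s=0}^S\frac{\log(N/\delta)+S-s+1}{4^{S-s}\eps^2}=\Ord{\frac{\log(N/\delta)}{\eps^2}}.
\]
The bounds on the run time and on the output follow from Lemma~\ref{lem:anchored}, since every $\tau_s$ is $\Omega(\eps)$.
\end{proof}

The distribution $\hat p$ can be sampled classically. Let $\mathcal L$ index the hypotheses in $\bigcup_t\mathcal A_t$. Choose $t$ and $i\in\mathcal L$ uniformly, draw $x$ from $p_i$, and accept it with probability $m_t(x)/\sum_{i'\in\mathcal L}p_{i'}(x)$. A trial succeeds with probability $Z/|\mathcal L|$. The guarantee is vacuous unless $\OPT\le1/2$, and in that case $Z\ge1/4$, by \eqref{eq:round} and $\Gamma\le\Gamma_0\le8\gamma_0$. A sample then takes expected time $\tilde{\mathcal O}(\gamma_0^{-4})$.

\section{Faster proper selection at constant confidence}\label{sec:filter}

For Theorem~\ref{thm:proper} we return to the Scheff\'e sets $\mathcal S_{ji}=\{x:p_j(x)>p_i(x)\}$ and filter the hypotheses as in \cite{ABS24,AACS26}. Put $W(i,j)=p_j(\mathcal S_{ji})-q(\mathcal S_{ji})$, and let $i^*$ be the index of a best hypothesis. We use the standard inequalities
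\begin{equation}\label{eq:semi}
W(i,i^*)\le\OPT,\qquad d(p_j,q)\le W(i^*,j)+2\,\OPT .
\end{equation}
The second holds because $d(p_j,p_{i^*})=p_j(\mathcal S_{ji^*})-p_{i^*}(\mathcal S_{ji^*})\le W(i^*,j)+\OPT$.

Let $\tau=\eps/6$. One set of $\mathcal O(\log(N)/\eps^2)$ samples estimates every $q(\mathcal S_{ji})$ to within $\tau/2$. Moreover,
\[
p_j(\mathcal S_{ji})=\Pr_{x\sim p_j}[p_j(x)>p_i(x)]=\E_{x\sim p_i}\left[1-\frac{p_j(x)}{p_i(x)}\mathbf 1_{p_j(x)\le p_i(x)}\right].
\]
So for a classically known $j$, $\tilde{\mathcal O}(\eps^{-2})$ samples from $p_j$ give a function $\widehat W(\cdot,j)$ that is everywhere within $\tau$ of $W(\cdot,j)$. For a known $i$, samples from $p_i$ give such an approximation $\widetilde W(i,\cdot)$ of $W(i,\cdot)$. Each is a difference of two tables of weight one.

\begin{algorithm}[H]
\caption{\textsc{FilterSelect}$(\eps)$}
\begin{algorithmic}
\State Let $k=\Theta(\log N)$ be a sufficiently large multiple of $10$.
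\For{$t=1,\dots,\lceil40\ln N\rceil+1$}
 \State Draw a list $S_t$ of $k$ samples from $\mu_t=\Gibbs(-\sum_{s<t}c_s)$, with $\theta=1/100$.
 \State Let $f_t(i)$ be the $(k/10)$-th largest of the values $\widehat W(i,j)$, $j\in S_t$.
 \State Find $i_t$ maximizing $f_t$ to within $\tau$, and compute $h_t=f_t(i_t)$.
 \State Define the penalty $c_t(j)=\big[(\widetilde W(i_t,j)-h_t+3\tau)/\tau\big]_0^1$.
\EndFor
\Ensure A uniformly random entry of $S_t$, for the $t$ that minimizes $h_t$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:proper}]
There are at most $N^2$ nonempty sets of the form $\{j:W(i,j)\ge y\}$. With probability at least $9/10$, all estimates and subroutines succeed, and in every round the frequency of each such set in $S_t$ is within $1/20$ of its mass under $\mu_t$. Assume this.

At least a tenth of $S_t$ satisfies $W(i_t,j)\ge h_t-\tau$. The set of all such $j$ therefore has $\mu_t$-mass at least $1/20$, and $c_t=1$ on it. So each round multiplies $\sum_j\exp(-\sum_sc_s(j))$ by at most $1-1/40$. This sum starts at $N$, so it ends below $1$. In particular $c_t(i^*)>0$ for some $t$. For this $t$, \eqref{eq:semi} gives $h_t<\widetilde W(i_t,i^*)+3\tau\le\OPT+4\tau$.

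In the round that minimizes $h_t$, at least nine tenths of the entries $j\in S_t$ satisfy
\[
W(i^*,j)\le f_t(i^*)+\tau\le h_t+2\tau\le\OPT+\eps .
\]
By \eqref{eq:semi}, each of them is a correct output. The success probability is at least $(9/10)^2>3/4$.

Order statistics are $1$-Lipschitz, so $f_t$ is $\tilde{\mathcal O}(1)$-estimable. The sum of the penalties is $\tilde{\mathcal O}(1/\eps)$-estimable. By Lemma~\ref{lem:gibbs}, a round costs $\tilde{\mathcal O}(\sqrt N/\eps)$, plus $\tilde{\mathcal O}(\eps^{-2})$ for building and evaluating tables.
\end{proof}

\begin{table}[h]
\centering
\small
\begin{tabular}{l|c|c|c|c|c}
\hline
Algorithm & Output & Factor & Success prob. & Run time & Lower bound\\
\hline\hline
\cite{QCR20} & proper & $9$ & $1-\delta$ & $\sqrt{N(1+\Delta)}/\eps^2$ & \\
\cite{AACSSZ26} (classical) & proper, improper & $3$, $2$ & $1-\delta$ & $N/\eps^2$ & \\
\hline
\textsc{FilterSelect} & proper & $3$ & $3/4$ & $\sqrt N/\eps$ & $\sqrt N/\eps$\\
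\textsc{QSelect} & proper & constant $>3$ & $1-\delta$ & $\sqrt N/\eps$ & $\sqrt N/\eps$\\
\textsc{QSelect} & proper & $3$ & $1-\delta$ & $\sqrt N/\eps^{3/2}$ & $\sqrt N/\eps$\\
\textsc{QSelect} & improper & constant $>2$ & $1-\delta$ & $\sqrt N/\eps$ & $\sqrt N/\eps$\\
\textsc{QSelect} & improper & $2$ & $1-\delta$ & $\sqrt N/\eps^{3/2}$ & $\sqrt N/\eps^{3/2}$\\
\hline
\end{tabular}
\caption{Run times for $N\ge\eps^{-5}$ and $\delta\le1/3$, omitting factors polylogarithmic in $N$ and $1/\delta$. The first row is in the Scheff\'e oracle model and includes the cost of reading the samples in each test. The lower bounds hold under the conditions of Theorem~\ref{thm:lower}.}
\end{table}

\section{Lower bound}\label{sec:lower}

We hide $k$ special hypotheses among the $N$. Any of them could be the one closest to $q$, and the samples do not reveal which. We show that a correct output must refer to the one from which $q$ was built. The algorithm must therefore find most of them.

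Choose an even $n$ such that $\alpha=2/n$ lies in $[12\eps,24\eps]$. We use two settings of the parameters:
\[
\text{(A)}\quad k=1,\ \ \beta=\alpha;\qquad\qquad
\text{(B)}\quad\beta=\frac\eps{\gamma+\sqrt\eps},\ \ k=\left\lfloor\frac{(\beta/\alpha)^2}{100\ln(1/\eps)}\right\rfloor .
\]
Setting (B) is used only if it gives $k\ge1$. In that case $\beta\ge10\alpha$, $\beta^2\le\eps$, $\gamma\beta\le\eps$ and $k\le1/(2\eps)\le N/2$.

\begin{defn}[Hard instances]
The domain is $[M]\times\{\pm1\}$, where $M$ will be large. For $z\colon[M]\to[-1,1]$ let $P_z(x,s)=(1+sz(x))/(2M)$, so that $2d(P_z,P_{z'})=\avg_x|z(x)-z'(x)|$.

Fix $\mathcal K\subseteq[N]$ of size $k$. For $x\in[M]$ and $j\in[N]$, draw independent signs $s_x$ and $y_{j,x}$. They are uniform, except that $y_{j,x}$ has mean $\alpha$ when $j\in\mathcal K$. Put $a_j(x)=s_xy_{j,x}$ and $p_j=P_{\beta a_j}$. With $\lambda=\operatorname{artanh}\alpha\le2\alpha$, Bayes' rule gives
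\[
\bar z(x):=\E[s_x\mid a_1(x),\dots,a_N(x)]=\tanh\Big(\lambda\sum_{j\in\mathcal K}a_j(x)\Big).
\]
For $i\in\mathcal K$, the target is $q_i=P_{z_i}$, where $z_i$ is defined as follows. In setting (A), $z_i=\bar z=\alpha a_i$. In setting (B), call $x$ \emph{regular} if $|\sum_{j\in\mathcal K\setminus\{i\}}a_j(x)|\le\beta/\lambda-1$. This implies $|\bar z(x)|\le\beta$. Independently at each regular point, let
\[
z_i(x)=\begin{cases}-a_i(x)&\text{with probability }\dfrac{\beta-a_i(x)\bar z(x)}{1+\beta},\\[2mm]\beta a_i(x)&\text{otherwise.}\end{cases}
\]
At the other points let $z_i(x)=\bar z(x)$.
\end{defn}

In both settings, the conditional mean of $z_i(x)$ given all the $a_j$ is $\bar z(x)$. It follows that $\E[a_i(x)z_i(x)]=\E[a_i(x)s_x]=\alpha$.

\begin{lemma}[A fixed output that omits $i$ fails]\label{lem:fixed}
Let $i\in\mathcal K$, and fix an output with $i\notin\mathcal L$. For large $M$, the probability over the instance that this output is correct for the target $q_i$ is $e^{-\Omega(\eps^2M)}$.
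\end{lemma}

\begin{proof}
Let $\hat z(x)$ be $M(\hat p(x,1)-\hat p(x,-1))$, truncated to $[-1,1]$. Then $2d(\hat p,q_i)\ge\avg_x|\hat z(x)-z_i(x)|$. The function $\hat z$ is determined by $a_{-i}=(a_j)_{j\ne i}$. Put
\[
\psi(x)=\min_{y\in\mathbb R}\E\big[|y-z_i(x)|\ \big|\ a_{-i}(x)\big].
\]
Given $a_{-i}$, the terms $|\hat z(x)-z_i(x)|$ are bounded and independent, with means at least $\psi(x)$. The $\psi(x)$ are bounded and i.i.d., and so are the terms $|z_i(x)-\beta a_i(x)|$. By three applications of Hoeffding's inequality, except with probability $e^{-\Omega(\eps^2M)}$,
\begin{equation}\label{eq:conc}
2d(\hat p,q_i)\ge\E\psi-\eps/4,\qquad2\,\OPT\le\E|z_i-\beta a_i|+\eps/4 .
\end{equation}
Here and below we omit the point $x$ from the notation.

In setting (A), $\OPT=0$. The sign $a_i$ is uniform and independent of $a_{-i}$, so $\psi=\alpha$. Thus $d(\hat p,q_i)>\eps$ and the output is wrong.

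Now take setting (B). The sum $\sum_{j\in\mathcal K\setminus\{i\}}y_{j,x}$ has mean at most $k\alpha\le\beta/(100\alpha)$. At an irregular point it therefore deviates from its mean by at least $\beta/(4\alpha)$. By Hoeffding's inequality, a point is irregular with probability at most $2\exp(-\beta^2/(32k\alpha^2))\le2\eps^3$. At regular points $|z_i-\beta a_i|=\beta-a_iz_i$. Elsewhere the two sides differ by at most $2$. Hence
\[
\E|z_i-\beta a_i|\le\beta-\alpha+4\eps^3 .
\]

To bound $\psi$, write $\E'$ for expectation conditioned on $a_{-i}(x)$, which determines whether $x$ is regular. Let $x$ be regular. Then $|z_i|>\beta$ has conditional probability at most $2\beta<1/2$, so the minimizing $y$, which is a median, lies in $[-\beta,\beta]$. Also $|\E'a_i|\le\alpha\le\beta$, so
\[
|\E'\sign z_i|=\left|\E'\,\frac{(1-\beta)a_i+2\bar z}{1+\beta}\right|\le3\beta .
\]
Since $|y-z_i|\ge|z_i|-y\sign z_i$, we get $\psi\ge\E'|z_i|-3\beta^2$. Next, $|z_i|=\beta+\frac{1-\beta}{1+\beta}(\beta-a_iz_i)$ and $0\le\E'(\beta-a_iz_i)\le2\beta$. Together these give
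\[
\psi\ge2\beta-\E'[a_iz_i]-7\beta^2 .
\]
At an irregular point the same bound holds after subtracting $2$ from the right side. Thus $\E\psi\ge2\beta-\alpha-7\beta^2-4\eps^3$.

For small $\eps$, \eqref{eq:conc} now gives $2d(\hat p,q_i)\ge2\beta-\alpha-7.5\eps$ and $2\,\OPT\le\beta-\alpha+\eps/2\le\beta$. Therefore
\[
2d(\hat p,q_i)-2(2+\gamma)\OPT\ge\alpha-8.5\eps-\gamma\beta\ge2.5\eps,
\]
and the output is wrong.
\end{proof}

\begin{lemma}[A correct algorithm finds the special hypotheses]\label{lem:finds}
Run an algorithm as in Theorem~\ref{thm:lower} on the random hypotheses above. Answer each request for a sample from $q$ with $(x,s_x)$, for a uniformly random $x$. If $M$ is large enough, each $i\in\mathcal K$ belongs to $\mathcal L$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
Fix $i\in\mathcal K$, and first run the algorithm with true samples from $q_i$. A query to the hypotheses can be simulated with at most two queries to the bits $a_j(x)$. A bit query or a sample acts on a register of $\mathcal O(\log(NM))$ qubits. It leaves the joint state of the instance and the algorithm's other registers unchanged, and including $b$ more qubits raises a mutual information by at most $2b$ bits. The number of steps is bounded independently of $M$. So the mutual information $\mathcal I$ between the instance and the output is $\mathcal O(\log M)$ as $M\to\infty$.

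Let $\mathcal E$ be the event that the output is correct and $i\notin\mathcal L$. If the output were independent of the instance, then $\mathcal E$ would have probability $e^{-\Omega(\eps^2M)}$, by Lemma~\ref{lem:fixed}. Data processing for relative entropy gives $\mathcal I\ge\Pr[\mathcal E]\cdot\Omega(\eps^2M)-1$. Thus $\Pr[\mathcal E]\to0$, and $\Pr[i\in\mathcal L]\ge2/3-o(1)$.

With probability $1-o(1)$, the first coordinates $x$ of the samples are distinct. Given these coordinates and the hypotheses, the second coordinates are then independent signs with means $\bar z(x)$. This is true both for samples from $q_i$ and for the samples $(x,s_x)$. The two experiments are therefore within $o(1)$ in total variation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider the following query problem. The input is $N$ strings in $\{\pm1\}^n$. Each has mean $0$ or $\alpha=2/n$, and in the latter case we call it biased. Either $k-1$ or $k$ strings are biased, and the task is to decide which.

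Relate two inputs with different answers if they differ in exactly one position. An input of the first kind has $d_0=(N-k+1)n/2$ neighbours, and one of the second kind has $d_1=k(n/2+1)$. Ambainis's adversary theorem \cite{Amb02}, for a relation whose pairs differ in a single position, says that every bounded-error quantum algorithm makes $\Omega(\sqrt{d_0d_1})=\Omega(n\sqrt{Nk})$ queries.

Suppose that the selection algorithm makes $Q$ queries. Given the strings, choose the signs $s_x$ at random, and let each $y_{j,x}$ be an independently chosen random entry of the $j$-th string. These choices, and the samples $(x,s_x)$, need no queries to the strings. A query to the hypotheses needs $\mathcal O(1)$. If $k$ strings are biased, this is exactly the experiment of Lemma~\ref{lem:finds}, with $\mathcal K$ the set of biased strings.

Repeat it $\lceil\log_2(10k)\rceil$ times independently, and let $U$ be the union of the output lists. Then $|U|=\mathcal O(N/\log N)$. If $k$ strings are biased, $U$ contains all of them with probability at least $9/10$. A string can be checked with $n$ queries, so repeated Grover search \cite{BBHT98} decides whether $U$ contains $k$ biased strings, with error $1/10$, using $\mathcal O(n\sqrt{k|U|})$ queries. If only $k-1$ strings are biased, it does not contain $k$. We have solved the query problem, so
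\[
\mathcal O\big(Q\log(10k)\big)+\mathcal O\big(n\sqrt{Nk/\log N}\big)\ge\Omega\big(n\sqrt{Nk}\big).
\]
Since $N\ge1/\eps$ is large, $Q=\Omega\big(\sqrt{Nk}/(\eps\log(10k))\big)$.

Setting (A) gives the first term in the theorem. If setting (B) has $k\ge1$, it gives the second. If it has $k=0$, the second term is at most a constant times the first.
\end{proof}

\section{Discussion and conclusion}

With quantum access to the densities, a square-root dependence on the number of hypotheses is compatible with the optimal approximation factors and the optimal number of samples. For large classes and outputs that refer to few hypotheses, the dependence on $\eps$ is also determined. It behaves differently from the best classical bounds, which are the same for factors $2$ and $3$. A quantum computer pays $1/\eps$ at every constant factor above $2$, and $1/\eps^{3/2}$ at factor $2$. This distinction is meaningful when $\log N$ is small compared with powers of $1/\eps$, for example when $N$ is polynomial in $1/\eps$.

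Three questions remain. First, we do not know whether proper selection with factor exactly $3$ is possible in time $\tilde{\mathcal O}(\sqrt N/\eps)$ when $\delta$ is polynomially small. Our bound in that case is $\tilde{\mathcal O}(\sqrt N/\eps^{3/2})$. Second, we have not optimized the logarithmic factors or the additive term in Theorem~\ref{thm:main}, and reducing the latter would extend Corollary~\ref{cor} to smaller classes. Third, our samples from $q$ are classical. It would be interesting to know how the picture changes when the algorithm is given a circuit that generates them.

\end{document}
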